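# The Cost of Certifying the Partition of a Polyhedron by Path Following

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the primal-dual interior point method that Vavasis and Ye apply to a homogeneous system $Ax=0$, $x\ge0$ with $n$ columns. It identifies the partition $A=(B,N)$ in $O(\sqrt n\log(n/\sigma))$ iterations, where $\sigma$ is Ye's condition number. We show that certifying the partition, by projecting an iterate of the same run, can take far longer. The cost is governed by $\lambda=\operatorname{rank}B+\operatorname{rank}N-\operatorname{rank}A$. For every $A$, some polygonal path in the $\ell_2$ neighborhood reaches a certificate with $O(\sqrt{(\lambda+1)n}\,\log(2n/\sigma))$ segments. This order is attained in every fixed two-sided neighborhood, provided that $\sigma\le n^{-2}$ and $2\le\lambda\le cn/(\log\log(1/\sigma))^2$ for a small constant $c$. In the one-sided neighborhood, $\Omega(n)$ segments can be necessary when $1/\sigma$ is polynomial in $n$.

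**Key words:** polyhedron, interior point algorithms, finite termination, lower bounds.

## 1 Introduction

Let $A$ be a real $m\times n$ matrix of rank $m$ with null space $W$, and let $\mathbf e$ be the all-ones vector. Consider the polyhedra

$$\mathcal P=\{x\in W:\ \mathbf e^Tx=1,\ x\ge0\},\qquad \mathcal D=\{s\in W^\perp:\ \mathbf e^Ts=1,\ s\ge0\}.$$

Each coordinate is positive somewhere on exactly one of them. This splits the columns as $A=(B,N)$, and we use the same letters for the two index sets. Ye's condition number [12] is

$$\sigma(A)=\min\Big\{\min_{j\in B}\max_{x\in\mathcal P}x_j,\ \ \min_{j\in N}\max_{s\in\mathcal D}s_j\Big\},$$

where an empty minimum equals 1. A point of $\mathcal P$ that is positive on $B$ and a point of $\mathcal D$ that is positive on $N$ together certify the partition. We ask:

$$(Q)\qquad\text{How many steps does path following need to produce such a pair?}$$

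Vavasis and Ye [10] show that $O(\sqrt n\log(n/\sigma))$ iterations and one projection suffice when $B$ or $N$ is empty. They add, without a proof or a specific procedure, that the other cases take about as long. They then bound $1/\sigma(A)$ in terms of the Stewart–Todd number $\bar\chi(A)$.

In this note we show that the remark about the other cases fails for their algorithm with the standard projection. No choice of search directions repairs it. The answer to (Q) involves the matroid connectivity of the partition,

$$\lambda(A)=\operatorname{rank}B+\operatorname{rank}N-m,$$

which lies between $0$ and $n/2$ and vanishes in the cases proved in [10]. For two-sided neighborhoods, and in the range stated in the abstract, the worst-case number of steps is

$$\Theta\big(\sqrt{\lambda n}\,\log(1/\sigma)\big).$$

For example, $\Omega(n\log n/\log\log n)$ steps can be necessary with $\sigma(A)\ge n^{-2}$. Our lower bounds concern a single run. They do not apply to a method that guesses $B$ and starts again on a smaller matrix.

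The best earlier upper bound in $n$ and $\sigma$ that we know is $O(n^{1.5}\log(n/\sigma))$. It follows from the algorithm of Allamigeon, Dadush, Loho, Natura and Végh [2] for polarized pieces of the central path. Our bound on the number of segments is smaller by a factor of order at least $\sqrt n$. Earlier lower bounds include those of Todd and Ye [9], the exponential bound of [1], and the bound of Mut and Terlaky [8], which is of order $n^{1/2-\varepsilon}$ times the logarithm of the gap reduction. We know of none that exceeds $\sqrt n\log(n/\sigma)$.

## 2 Path following and certificates

The method of [10] works with the pair

$$\begin{array}{lll}(LP)&\min\ x_0&\text{subject to}\quad A(x-x_0\mathbf e)=0,\ \ \mathbf e^Tx+x_{n+1}=1,\\[2pt](LD)&\max\ -s_{n+1}&\text{subject to}\quad s=s_{n+1}\mathbf e-A^Ty,\ \ s_0=1+\mathbf e^TA^Ty,\end{array}$$

where $x_j,s_j\ge0$ for $0\le j\le n+1$. Let $\mu$ be the average of the $n+2$ products $x_js_j$. At feasible points,

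$$(n+2)\mu=x_0+s_{n+1},\qquad s_0+\mathbf e^Ts=1+ns_{n+1}.\tag{1}$$

The initial point has all $x_j=1/(n+1)$ and all $s_j=1$. It is central, with $\mu^0=1/(n+1)$.

For $\alpha,\beta\in(0,1)$ we use three sets of strictly feasible points:

$$\begin{array}{ll}\mathcal N_2(\beta):&\sum_{j=0}^{n+1}(x_js_j/\mu-1)^2\le\beta^2,\\[2pt]\mathcal N_\infty(\alpha):&\alpha\mu\le x_js_j\le\mu/\alpha\quad(1\le j\le n),\\[2pt]\mathcal N_-(\alpha):&\alpha\mu\le x_js_j\quad(1\le j\le n).\end{array}$$

The iterates in [10] lie in $\mathcal N_-(\alpha)$. Note that $\mathcal N_2(\beta)\subseteq\mathcal N_\infty(1-\beta)$, and that $\mathcal N_-(\alpha)\subseteq\mathcal N_\infty(1/(n+2))$ when $n+2\ge1/\alpha$.

Let $X$ and $S$ be the diagonal matrices of $x$ and $s$. All norms are Euclidean and all logarithms natural. The termination test of [7, 11], in scaled form, computes

$$\begin{array}{l}x_B^+=\arg\min\{\|X_B^{-1}(x'_B-x_B)\|:\ Bx'_B=0\},\\[2pt]s^+=\arg\min\{\|S_N^{-1}(s'_N-s_N)\|:\ s'\in W^\perp,\ s'_B=0\}.\end{array}\tag{2}$$

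For $A=N$ this is the projection used in [10]. We call a point *certifying* if $x_B^+>0$ and $s_N^+>0$.

A *run* in a neighborhood is a polygonal path that lies in the neighborhood, starts at the initial point, and ends at a certifying point. As in [1, 2], we count its segments and place no restriction on how they are chosen.

## 3 An upper bound on the number of segments

In this section vectors have $\bar n=n+2$ entries. Put

$$\bar B=B\cup\{n+1\},\qquad\bar N=N\cup\{0\},\qquad R=\bar n^2/\sigma(A).$$

Let $V$ be the null space of the equations of (LP). Differences of feasible $x$ lie in $V$, and differences of feasible $s$ lie in $V^\perp$. Write $V_I$ for the vectors of $V$ supported on $I$, and set

$$\bar\lambda=\dim V-\dim V_{\bar B}-\dim V_{\bar N}.$$

This number does not change when $V$ is replaced by $V^\perp$. The same formula for $W$, $B$, $N$ gives $\lambda(A)$. We have $\dim V=\dim W+1$, $\dim V_{\bar B}=\dim W_B$ and $\dim V_{\bar N}\ge\dim W_N-1$. Hence $\bar\lambda\le\lambda(A)+2$.

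The first lemma is essentially the estimate of Ye [12].

**Lemma 1** *There is a feasible pair $(x^*,s^*)$ with $x^*_{\bar N}=0$ and $s^*_{\bar B}=0$ such that every central point with $\mu\le\mu^0$ satisfies*

$$\sum_{j\in\bar B}x_j^*/x_j+\sum_{j\in\bar N}s_j^*/s_j=\bar n.\tag{3}$$

*At these points, all entries of $x_{\bar B}$ and $s_{\bar N}$ lie in $[1/R,R]$.*

PROOF. For each $j\in B$ take a maximizer of $x_j$ over $\mathcal P$. Add these vectors, divide by $n+1$, and set $x_0^*=0$. Do the same with $N$ and $\mathcal D$, setting $s^*_{n+1}=0$. Every entry of $x^*_{\bar B}$ and $s^*_{\bar N}$ is then at least $\sigma(A)/(n+1)$. Dividing $(x-x^*)^T(s-s^*)=0$ by $\mu$ gives (3), and (3) gives the lower bounds. Finally, $x_j\le1$ on $\bar B$, and $s_j\le\bar n$ on $\bar N$ by (1). ∎

Parametrize the central path by $t=-\log\mu$, starting at $t^0=-\log\mu^0$. Let

$$u_j=-\frac{d}{dt}\log x_j,\qquad\text{so that}\qquad 1-u_j=-\frac{d}{dt}\log s_j.$$

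With $U=X^{-1}V$ we have $u\in U$ and $\mathbf e-u\in U^\perp$. Define $w_j=u_j$ on $\bar B$ and $w_j=1-u_j$ on $\bar N$. Thus $w$ records the rates of decrease of the variables that stay positive in the limit.

**Lemma 2** $\displaystyle\int_{t^0}^\infty\|w\|^2\,dt\le\bar n\log R.$

PROOF. We have $\sum_jw_j(1-w_j)=u^T(\mathbf e-u)=0$, so $\|w\|^2=\sum_jw_j$. The integral of $w_j$ up to any time is the total decrease of $\log x_j$ for $j\in\bar B$, and of $\log s_j$ for $j\in\bar N$. The initial values are at most 1, so each decrease is at most $\log R$ by Lemma 1. ∎

The next lemma confines $w$ to a few intervals of time. The idea of tracking the singular values that link the two sides of a partition is from [2].

**Lemma 3** *There are real numbers $t_1,\dots,t_{2\bar\lambda}$ such that*

$$\|w(t)\|\le2\bar nR^2\sum_ke^{-|t-t_k|}\qquad\text{for all }t\ge t^0.$$

PROOF. Let $P$ be the orthogonal projector onto $U$, and let $\mathbf e_I$ be the indicator vector of $I$. Since $u=P\mathbf e$,

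$$u-\mathbf e_{\bar N}=P\mathbf e_{\bar B}-(I-P)\mathbf e_{\bar N}.$$

The entries on the left are $\pm w_j$. We bound the first term on the right.

Choose an orthonormal basis $z^1,z^2,\dots$ of $U$ that diagonalizes the quadratic form $\|z_{\bar B}\|^2$. Order it so that the ratios $\rho_k=\|z^k_{\bar B}\|/\|z^k_{\bar N}\|\in[0,\infty]$ are nondecreasing. Exactly $\bar\lambda$ of them are finite and nonzero. Since $s-s^*\in V^\perp$, every $z\in U$ satisfies

$$\mathbf e_{\bar B}^Tz=\sum_{j\in\bar N}(s_j^*/s_j-1)z_j.$$

By (3), the coefficient vector on the right has norm at most $2\bar n$. Estimating each side of this identity for $z=z^k$ gives

$$\|P\mathbf e_{\bar B}\|\le\sum_k|\mathbf e_{\bar B}^Tz^k|\le2\bar n\sum_k\min(\rho_k,1/\rho_k).$$

By the Courant–Fischer theorem, $\rho_k$ is the minimum, over $k$-dimensional subspaces of $V$, of the maximum over nonzero $g$ in the subspace of

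$$\frac{\|X_{\bar B}^{-1}g_{\bar B}\|}{\|X_{\bar N}^{-1}g_{\bar N}\|}=\mu\,\frac{\|X_{\bar B}^{-1}g_{\bar B}\|}{\|S_{\bar N}g_{\bar N}\|}.$$

Let $\rho_k^0$ be the corresponding value for $\|g_{\bar B}\|/\|g_{\bar N}\|$, which does not depend on $t$. By Lemma 1, $\rho_k$ is within a factor $R^2$ of $\mu\rho_k^0$. For the $\bar\lambda$ relevant indices put $t_k=\log\rho_k^0$. Then $\min(\rho_k,1/\rho_k)\le R^2e^{-|t-t_k|}$.

The second term is bounded in the same way after exchanging $(x,V,\bar B)$ with $(s,V^\perp,\bar N)$. ∎

**Theorem 1** *For every $A$ and every $\beta\in(0,1)$ there is a run in $\mathcal N_2(\beta)$ whose number of segments is*

$$O\Big(\beta^{-1}\sqrt{(\lambda(A)+1)\,n}\ \log\frac{2n}{\sigma(A)}\Big).$$

PROOF. Let $E$ be the set of times within $\log(2\bar nR^2)$ of some $t_k$. Since $2\bar n\le R$, its measure is at most $12\bar\lambda\log R$. On $E$ we use Lemma 2 and the Cauchy–Schwarz inequality, and outside $E$ we use Lemma 3. This gives

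$$H:=\int_{t^0}^\infty\|w\|\,dt\le\sqrt{12\bar\lambda\bar n}\,\log R+4\bar\lambda.$$

Any initial part of the central path can be cut into at most $1+2H/\beta$ arcs, each with $\int\|w\|\,dt\le\beta/2$. We claim that the chord of each arc lies in $\mathcal N_2(\beta)$.

Let the endpoints be $(x',s')$ and $(x'',s'')$, with $\mu'>\mu''$. Put $\gamma_j=x''_j/x'_j$ on $\bar B$ and $\gamma_j=s''_j/s'_j$ on $\bar N$. The vector $(\log\gamma_j)$ equals $-\int w\,dt$, so its norm is at most $\beta/2$. At the point of the chord with parameter $\theta\in[0,1]$ we have $\mu=(1-\theta)\mu'+\theta\mu''$ and

$$x_js_j-\mu=\theta(1-\theta)(\gamma_j-1)(\mu'-\mu''/\gamma_j).$$

Since $\gamma_j\ge1/2$, the last factor is at most $\mu'$ in absolute value. Therefore $|x_js_j/\mu-1|\le|\gamma_j-1|\le2|\log\gamma_j|$, which proves the claim.

As $\mu\to0$, Lemma 1 shows that $x_{\bar N}$ and $s_{\bar B}$ tend to zero, while $x_B$ and $s_N$ stay above $1/R$. Both corrections in (2) therefore tend to zero. So central points with small enough $\mu$ are certifying. ∎

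## 4 A lower bound on the number of segments

We construct $W$ as a direct sum of blocks. Each block forces the run to follow a curved boundary, and different blocks do so at different times. A last block prevents termination until the others have finished.

For a point of $\mathcal N_\infty(\alpha)$, put

$$\hat x=x/x_0,\qquad\hat s=s/s_{n+1},\qquad\nu=\mu/(x_0s_{n+1}),$$

where $x$ and $s$ again have $n$ entries. Then

$$0<\hat x\in\mathbf e+W,\qquad0<\hat s\in\mathbf e+W^\perp,\qquad\alpha\nu\le\hat x_j\hat s_j\le\nu/\alpha.\tag{4}$$

Along a run, $\nu$ is continuous and starts at 1, and each segment is mapped to a segment in $\hat x$. If $W$ is a direct sum, (4) holds for each block separately. In a block with $b$ coordinates, $(\hat x-\mathbf e)^T(\hat s-\mathbf e)=0$ gives

$$\mathbf e^T\hat x+\mathbf e^T\hat s\le b(\nu/\alpha+1).\tag{5}$$

Each block depends on a starting value $\nu_0\ge1$ through the number $T=10(\nu_0/\alpha+1)$. We apply $\sigma$ and $\lambda$ to subspaces as well as to matrices.

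We begin with the last block. Let $\rho=3/\alpha^2$ and $c=(1,\ 1/(4\rho),\ -1/(8\rho^2))$, and define

$$W'=\{(g,\xi,-\xi):\ g\in\mathbb R^3,\ c^Tg=T\xi\}.$$

**Lemma 4** *We have $\lambda(W')=1$ and $\sigma(W')\ge\alpha^4/144$. If (4) holds for $W'$ with $\nu\le\nu_0$, then $x_B^+$ has a negative entry, and no null vector of $B$ is within a factor 2 of $x_B$ in every entry.*

PROOF. Here $B=\{1,2,3\}$, and the null space of $B$ is $c^\perp$. The nonnegative vectors of $c^\perp$ with two nonzero entries, together with $(0,0,0,1,1)\in W'^\perp$, give $\sigma(W')\ge1/(16\rho^2)$. Also $\lambda(W')=3-2-0=1$.

We have $\hat s_B=\mathbf e+\psi c$ for some $\psi$ with $T|\psi|=|\hat s_4-\hat s_5|$. By (5), $|\psi|\le1/2$. Hence $x_1,x_2,x_3$ are within a factor $\rho$ of each other.

Put $g=X_Bc$. Then $0<g_2\le g_1/4$ and $|g_3|\le g_2/2$, and

$$x_1^+=x_1\,\frac{g_2^2+g_3^2-g_1(g_2+g_3)}{\|g\|^2}<0.$$

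Finally, a vector within a factor 2 of $x_B$ has a ratio of first to third entry of at least $1/(4\rho)$. For a positive vector of $c^\perp$ this ratio is below $1/(8\rho^2)$. ∎

The other blocks use a polyhedral approximation of the cone $z\le\sqrt{rh}$. It is a hyperbolic version of the folding construction of Ben-Tal and Nemirovski [3], and it resembles the recursion in [1]. We also repeat one inequality many times, a device from [5].

Fix positive integers $p,q,J$ and a real $\Delta>0$. Put

$$\delta=\Delta/J,\qquad\Delta_j=2^{p-j}\Delta,\qquad\Lambda=2^p\Delta.$$

The variables are $v=(r_0,h_0,l_1,\dots,l_p,z)$. For $1\le j\le p$ define the linear forms

$$r_j=e^{\Delta_j}l_j,\qquad h_j=e^{-\Delta_j}(r_{j-1}+h_{j-1}-l_j).$$

The cone $\mathcal K$ is given by the following $d=2p+2J+4+q$ inequalities $f_i(v)\ge0$:

$$h_0-r_0\ge0,\qquad r_{j-1}-l_j\ge0,\qquad h_{j-1}-l_j\ge0\quad(1\le j\le p),\tag{6}$$

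$$e^\Delta r_p-z\ge0,\qquad e^\Delta h_p-z\ge0,\qquad\frac{e^{k\delta}r_p+e^{-k\delta}h_p}{2\cosh(\delta/2)}-z\ge0\quad(k=-J,\dots,J),\tag{7}$$

$$z\ge0\qquad(q\text{ times}).\tag{8}$$

Working backward from (8), all $r_j,h_j,l_j$ are nonnegative on $\mathcal K$ and positive in its interior. The section $h_0=1$ is bounded. It contains points at which every inequality is strict, and points with any $r_0\in[0,1]$. Where $r_j,h_j>0$, write

$$G_j=\sqrt{r_jh_j},\qquad\phi_j=\tfrac12\log(h_j/r_j).$$

**Lemma 5**

1. *In the interior of $\mathcal K$ we have $z\le G_p\le G_0$. Moreover $\phi_j=|\phi_{j-1}|-\Delta_j+\omega_j$, where $\omega_j\ge0$ and $\prod_j\cosh\omega_j\le G_0/G_p$.*
2. *If $r_0,h_0>0$ and $0\le\phi_0\le\Lambda$, then $\mathcal K$ has a point with these $r_0,h_0$ and with $z=G_0/\cosh(\delta/2)$.*

PROOF. The numbers $l_j$ and $r_{j-1}+h_{j-1}-l_j$ have geometric mean $G_j$, and half the logarithm of the ratio of the second to the first is $\phi_j+\Delta_j$. This is at least $|\phi_{j-1}|$ because $l_j\le\min(r_{j-1},h_{j-1})$. Computing their sum in two ways gives

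$$G_{j-1}\cosh\phi_{j-1}=G_j\cosh(|\phi_{j-1}|+\omega_j)\ge G_j\cosh\phi_{j-1}\cosh\omega_j.$$

The inequalities (7) can be written as

$$z\le G_pe^{\Delta-|\phi_p|},\qquad z\le G_p\,\frac{\cosh(\phi_p-k\delta)}{\cosh(\delta/2)}.\tag{9}$$

If $|\phi_p|\ge\Delta$, the first gives $z\le G_p$. Otherwise some $k$ has $|\phi_p-k\delta|\le\delta/2$, and the second does. This proves part 1.

For part 2, take $l_j=\min(r_{j-1},h_{j-1})$. Then $\omega_j=0$, $G_j=G_0$, and $|\phi_j|\le\Delta_j$ by induction. The stated $z$ satisfies (9). ∎

**Lemma 6** *Suppose a positive vector $(r,h,z)$ moves along a segment on which $z\le\sqrt{rh}\le\Gamma z$. Then $\phi=\frac12\log(h/r)$ is monotone and changes by at most $2\operatorname{arccosh}\Gamma$.*

PROOF. A ratio of positive affine functions is monotone. Scale the endpoints to $(e^{-\phi'},e^{\phi'},z')$ and $(e^{-\phi''},e^{\phi''},z'')$, so that $z',z''\le1$. Their sum is a positive multiple of a point of the segment. It has $z\le2$ and $\sqrt{rh}=2\cosh((\phi'-\phi'')/2)$. ∎

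We now turn $\mathcal K$ into a block. Let $v^0$ maximize $\sum_i\log f_i$ on the section $h_0=1$, and let $F(v)\in\mathbb R^d$ have entries $f_i(v)/f_i(v^0)$. The linear map $F$ is injective, and $F(v^0)=\mathbf e$. Optimality of $v^0$ gives

$$\mathbf e^TF(v)=d\,h_0\qquad\text{for all }v.\tag{10}$$

With $\epsilon=\frac12e^{-2\Lambda}$, define

$$W''=\{(F(v),\xi,-\xi):\ r_0-\epsilon h_0=T\xi\}\subset\mathbb R^{d+2}.$$

The points of $\mathbf e+W''$ are the vectors

$$\hat x=(F(v),\,1+\xi,\,1-\xi)\qquad\text{with}\qquad r_0-\epsilon h_0=T\xi+c_0,\tag{11}$$

where $c_0=r_0(v^0)-\epsilon\in(-1,1)$. Thus $v$ is a linear function of $\hat x$, and it is interior to $\mathcal K$ when $\hat x>0$. Put

$$\nu_1=\frac{d(T+1)}{\alpha\epsilon^2},\qquad\Gamma=\Big(1+\frac{d-q+2}{\alpha^2q}\Big)\cosh(\delta/2).$$

**Lemma 7** *We have $\lambda(W'')=1$ and $\sigma(W'')\ge\epsilon/d$, whatever the value of $T$. If (4) holds for $W''$, then:*

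1. *$G_0\le\Gamma z$ whenever $\phi_0\le\Lambda$;*
2. *$\phi_0\le\log\Gamma$ whenever $\nu\le\nu_0$;*
3. *$\phi_0\ge\Lambda$ whenever $\nu\ge\nu_1$.*

PROOF. Choose $v'\in\mathcal K$ with $h_0=1$ and $r_0=\epsilon(1-r_0(v^0))/(1-\epsilon)$. Then $v^*=\epsilon v^0+(1-\epsilon)v'$ has $h_0=1$ and $r_0=\epsilon$. Hence $(F(v^*),0,0)\in W''$, with $F(v^*)\ge\epsilon\mathbf e$ and $\mathbf e^TF(v^*)=d$. Also $(0,1,1)\in W''^\perp$. So $B$ consists of the first $d$ coordinates, $\sigma(W'')\ge\epsilon/d$, and $\lambda(W'')=(p+3)-(p+2)-0=1$.

Let $\hat x'\ge0$ be another point of the form (11) with the same $h_0$ as $\hat x$, and let $z'$ be its value of $z$. By (10), $\mathbf e^T\hat x'=\mathbf e^T\hat x$. Since $\hat s-\mathbf e\in W''^\perp$, it follows that $\hat s^T\hat x'=\hat s^T\hat x$. Let $Z$ be the set of the $q$ coordinates coming from (8). Then

$$\Big(\frac{z'}z-1\Big)\sum_{i\in Z}\hat x_i\hat s_i\le\sum_{i\notin Z}\hat x_i\hat s_i.$$

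By (4), this gives

$$z'\cosh(\delta/2)\le\Gamma z.\tag{12}$$

For part 1, apply (12) to the point of Lemma 5(2) with the same $r_0$ and $h_0$. Its $\xi$ is unchanged.

For part 2, (5) and (10) give $h_0\le2(\nu_0/\alpha+1)$. Take the point of Lemma 5(2) with $r_0$ replaced by $h_0$. It has $|\xi|\le(h_0+1)/T\le1$, so (12) applies. Thus $h_0\le\Gamma z\le\Gamma G_0$, that is, $e^{\phi_0}\le\Gamma$.

For part 3, $\hat s_B^TF(v^*)=\mathbf e^TF(v^*)=d$ gives $\hat s_i\le d/\epsilon$ on $B$. Hence $\hat x_i\ge\alpha\epsilon\nu/d$ on $B$, and (10) gives $h_0\ge(T+1)/\epsilon$. By (11), $r_0\le\epsilon h_0+T+1\le2\epsilon h_0$. ∎

A sharper estimate holds at the last level of the cone when the parameters are

$$\Delta=2,\qquad J=2a,\qquad q=a^2,\qquad\text{for an integer }a\ge40p/\alpha^2.\tag{13}$$

**Lemma 8** *Assume (13), and let $\zeta=100/(\alpha^4a^2)$. If (4) holds for $W''$ and $|\phi_p|\le2$, then $G_p\le(1+2\zeta)z$.*

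PROOF. Changing $z$ alone gives a direction in $W''$. By (10) this direction is orthogonal to $\mathbf e$, and hence to $\hat s$. Thus the sums of $\hat x_i\hat s_i/f_i(v)$ over (7) and over (8) are equal. By (4),

$$\alpha^2q\le\sum_{i\text{ in }(7)}z/f_i(v).$$

Suppose that $z\le(1-\zeta)G_p/\cosh(\delta/2)$. By (9), the first two terms are each at most $1/\zeta$, and the term with index $k$ is at most $1/(\zeta+(\phi_p-k\delta)^2/2)$. Here $\delta=1/a$. The sum over $k$ is at most the maximum of this function of $k$ plus its integral. So the total is at most

$$3/\zeta+\pi a\sqrt{2/\zeta}\le(0.03\alpha^4+0.45\alpha^2)\,q<\alpha^2q,$$

a contradiction. Hence $G_p/z\le\cosh(\delta/2)/(1-\zeta)$. This is at most $1+2\zeta$, since $\zeta\le1/16$ and $\delta^2\le\zeta/100$. ∎

We now assemble the matrix. Take $M$ blocks $W''$ followed by one block $W'$. The first block has $\nu_0=1$, and each later block has $\nu_0$ equal to the preceding $\nu_1$. Add one-coordinate blocks $\{0\}$ until there are $n$ coordinates. Let $A$ be a matrix of full row rank whose null space is the direct sum. By Lemmas 4 and 7,

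$$\lambda(A)=M+1,\qquad\sigma(A)\ge\min(\epsilon/d,\ \alpha^4/144).\tag{14}$$

Assume $\log\Gamma<\Lambda$, and consider a run in $\mathcal N_\infty(\alpha)$. By Lemma 4 it ends with $\nu$ above the last $\nu_1$. The *stage* of a block $W''$ begins when $\nu$ first equals its $\nu_0$, and ends when its $\phi_0$ next equals $\Lambda$.

By Lemma 7, the stage begins with $\phi_0\le\log\Gamma$, and it ends by the time $\nu$ first equals $\nu_1$. So the stages do not overlap. Throughout a stage,

$$z\le G_p\le G_0\le\Gamma z.\tag{15}$$

If each stage meets at least $Q$ segments, the run has at least $M(Q-1)$ segments.

**Theorem 2** *For each $\alpha\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge C$ and $0<\sigma\le n^{-2}$, and let $\lambda$ be an integer with*

$$2\le\lambda\le\frac n{C(\log\log(1/\sigma))^2}.$$

*Then some matrix $A$ with $n$ columns has $\sigma(A)\ge\sigma$ and $\lambda(A)=\lambda$, and every run for $A$ in $\mathcal N_\infty(\alpha)$ has at least $C^{-1}\sqrt{\lambda n}\,\log(1/\sigma)$ segments.*

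PROOF. Put $L=\log(1/\sigma)$. Take $M=\lambda-1$ and $a=\lfloor\frac12\sqrt{n/\lambda}\rfloor$, and let $p$ be the largest integer with $2^p\le L/8$. For large $C$ we have $p\ge2$ and $a\ge40p/\alpha^2$, so we may use (13).

Each block $W''$ has $d+2\le2a^2\le n/(2\lambda)$ coordinates, so the blocks fit. Also $2\Lambda\le L/2$ and $2d\le n\le\sigma^{-1/2}$. By (14), $\sigma(A)\ge\sigma$. From (13),

$$\log\Gamma\le\frac{2p+4a+6}{\alpha^2a^2}+\frac1{8a^2}\le\frac1{8p}.$$

Fix a stage. By (15) and Lemma 5, $\sum_j\log\cosh\omega_j\le1/(8p)$. This forces $\sum_j\omega_j\le1$, since otherwise convexity would make the former sum at least $p\log\cosh(1/p)\ge1/(3p)$.

Let $\Phi(\phi_0)$ be the value of $\phi_p$ given by the recursion of Lemma 5 when all $\omega_j=0$. Each step of the recursion is 1-Lipschitz, so $|\phi_p-\Phi(\phi_0)|\le1$ throughout the stage. The function $\Phi$ is a sawtooth that alternates between $2$ and $-2$ at $\phi_0=0,4,8,\dots,2^{p+1}$.

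During the stage, $\phi_0$ reaches the values $4,8,\dots,2^{p+1}$ in this order. At those times $\phi_p$ is alternately at most $-1$ and at least $1$. The truncation of $\phi_p$ to $[-1,1]$ therefore has total variation at least $2^p-2$.

On one segment $\phi_p$ is monotone, so the part with $|\phi_p|\le1$ is a subsegment. By Lemmas 6 and 8, it contributes at most

$$2\operatorname{arccosh}(1+2\zeta)\le4\sqrt\zeta=\frac{40}{\alpha^2a}$$

to this variation. Hence each stage meets at least $Q=\alpha^2a(2^p-2)/40$ segments. Since $2^p>L/16$, the number $M(Q-1)$ is at least a constant depending on $\alpha$ times $\lambda\sqrt{n/\lambda}\,L$. ∎

The same construction, with other parameters, applies to the one-sided neighborhood of [10].

**Theorem 3** *For each $\alpha\in(0,1)$ there is a constant $C$ with the following property. If $n\ge C$ and $C\le K\le2^{n/C}$, then some matrix $A$ with $n$ columns has $\sigma(A)\ge n^{-K}$, and every run for $A$ in $\mathcal N_-(\alpha)$ has at least $nK/(C\log K)$ segments.*

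PROOF. Such a run lies in $\mathcal N_\infty(1/(n+2))$, so we use the construction with $1/(n+2)$ in place of $\alpha$. Take $\Delta=\log n$ and $J=q=1$, and let $p$ be the largest integer with $2^p\le K/4$. A block $W''$ has $2p+9\le n/2$ coordinates. Take $M=\lfloor(n-5)/(2p+9)\rfloor$.

For large $C$, (14) gives $\sigma(A)\ge n^{-K}$, and $2\Gamma\le n^4$. During a stage, $\phi_0$ increases by at least $\Lambda-\log\Gamma\ge(2^p-4)\log n$. By (15) and Lemma 6, one segment changes it by at most $2\operatorname{arccosh}\Gamma\le8\log n$. So each stage meets at least $Q=(2^p-4)/8$ segments. Since $2^p>K/8$, the bound follows. ∎

## 5 Remarks

Theorems 1 and 2 determine the worst-case number of segments up to a constant factor in the range of Theorem 2. For larger $\lambda$ they leave a factor of at most order $\log\log(1/\sigma)$, and we do not know which bound is closer. By Lemma 4, both lower bounds remain true if (2) is replaced by any rounding that changes the entries of $x_B$ by at most a factor 2.

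Theorem 1 asserts that a short run exists and does not compute one. Dadush, Ma, Natura and Végh [4] analyze a trust region method that comes within a constant factor of the fewest segments in the $\ell_2$ neighborhood.

Long steps are essential. Take the five-coordinate block $W'$ alone, with $\alpha=1-\beta$. In $\mathcal N_2(\beta)$ with $\mu\le\mu^0$ we have $\nu=O(1/\mu)$, so a certifying point has $\mu=O(1/T)$. The lower bound on $\sigma(W')$ does not depend on $T$. Hence a method that stays in $\mathcal N_2(\beta)$ and reduces $\mu$ by a bounded factor per iteration admits no bound in $n$ and $\sigma$ at all.

The conclusion of [10] in terms of $\bar\chi(A)$ survives. Any vector of $W$ or $W^\perp$ can be matched on a given set of coordinates by a vector of the same space whose norm is at most $\bar\chi(A)$ times the norm of those coordinates; see [6]. At central points, the corrections in (2) are therefore at most $\mu\bar\chi(A)$ times a polynomial in $R$. Since $1/\sigma(A)$ is at most $\bar\chi(A)$ times a polynomial in $n$ [10], these points certify once $\mu\le(2n\bar\chi(A))^{-C}$ for an absolute constant $C$. Our examples show that $\bar\chi(A)$ cannot be replaced by $1/\sigma(A)$ in this statement.

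## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. on Applied Algebra and Geometry*, 2:140–178, 2018.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh. Interior point methods are not worse than simplex. *Proceedings of FOCS*, 2022. Full version in *SIAM J. on Computing*, 2025.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

[4] D. Dadush, H. Ma, B. Natura and L. A. Végh. Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following. 2026.

[5] A. Deza, E. Nematollahi and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

[6] F. Ekbatani, B. Natura and L. A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.

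[7] S. Mehrotra and Y. Ye. Finding an interior point in the optimal face of linear programs. *Mathematical Programming*, 62:497–515, 1993.

[8] M. Mut and T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Technical report, Lehigh University, 2014.

[9] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62:233–252, 1996.

[10] S. A. Vavasis and Y. Ye. Condition numbers for polyhedra with real number data. *Operations Research Letters*, 17:209–214, 1995.

[11] Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Mathematical Programming*, 57:325–335, 1992.

[12] Y. Ye. Toward probabilistic analysis of interior-point algorithms for linear programming. *Mathematics of Operations Research*, 19:38–52, 1994.
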